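# Outlying curves cap the benefit of smoothness: minimax rates for varying coefficient partially functional linear regression under contamination

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax rates, in probability and without logarithmic factors, for both components of the varying coefficient partially functional linear regression model. The data are independent draws from a contaminated law, with a known contamination level tending to zero. We assume the usual polynomial decay of eigenvalues and slope coefficients, $q\ge4$ moments for each principal component score, bounded scalar covariates, coefficient functions of Hölder order above two, independent symmetric errors and an identifiability condition. Response, Huber and total variation contamination give the same rates up to an explicit smoothness threshold for the slope. Above it, they can give three polynomially different slope rates, and in the last two cases the contamination terms no longer improve with smoothness. For sufficiently smooth slopes, the Huber rate can exceed both the uncontaminated rate and the modulus of continuity. The varying coefficients never slow down estimation of the slope, whereas under contamination the slope can slow down estimation of the varying coefficients. Estimators built on the exponential squared loss attain all the rates.

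**Keywords:** exponential squared loss, functional principal components, contamination, minimax rates, saturation

**MSC 2020:** 62G05, 62G35, 62R10

## 1 Introduction

Varying coefficient models [1] let the effects of scalar covariates change with an index, and functional linear models [2] relate a response to a whole curve. Peng et al. [3] combined them in the varying coefficient partially functional linear regression model (VCPFLRM)

$$Y=Z^T\beta(U)+\langle\alpha,X\rangle+e. \tag{1}$$

Here $Z\in\mathbb R^p$, $U\in[0,1]$, and the curve $X$ and slope $\alpha$ belong to $L^2[0,1]$. Least squares methods for (1) appear in [3,4], and quantile methods in [5].

To resist outliers, Sun and Liu [6] fitted (1) with the exponential squared loss (ESL) of Wang et al. [7], using splines and functional principal components (FPCs). Related robust estimators were studied in [8–10]. The convergence results in these articles concern data that follow the model exactly, so they do not say how much accuracy a given fraction of arbitrary outliers costs. In [6], moreover, the basis comes from the ordinary sample covariance, and the rate stated for each component involves the smoothness of the other. Guo et al. [11] showed that such dependence can be avoided for the smoother component of an uncontaminated semi-functional model.

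A general benchmark is due to Chen et al. [12,13]. Under Huber contamination, the minimax rate is at least the larger of the uncontaminated rate and a modulus of continuity. They attained this bound for losses equivalent to total variation and left general losses open. Li and Neykov [14] treat prediction over a fixed function class when the design norm is known up to constants. Zhao and Wan [15] treat Lipschitz regression with corrupted responses. These results do not cover (1). Estimating $\alpha$ is an inverse problem, and the smoothness of $\alpha$ is defined through the eigenfunctions of the very distribution that is being contaminated.

This article finds the minimax rates for (1). Suppose that the eigenvalues decay as $j^{-a}$ and the FPC coefficients of $\alpha$ are $O(j^{-b})$. Put $s=2b-1$, and let $\epsilon\to0$ be the contamination level. Under the conditions of Section 3, with four moments for the scores and $s>3a$, the rates for $\|\hat\alpha-\alpha\|^2$ are as follows.

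| Contamination | Minimax rate |
|---|---|
| Responses only | $n^{-s/(s+a+1)}+\epsilon^{2s/(s+a+2)}$ |
| Huber | $n^{-s/(s+a+1)}+\epsilon^{3a/(2a+1)}+n^{-1}(n\epsilon)^{a/(2a-1)}$ |
| Total variation | $n^{-s/(s+a+1)}+\epsilon^{3a/(2a+1)}+n^{-1}(n\epsilon)^{(a+1)/(2a)}$ |

For $s\le3a$, the first row applies in all three cases. The terms that do not involve $s$ arise because rare curves can rotate the eigenfunctions, and no estimator avoids them. We also obtain the rates for $\beta$.

Several ingredients have earlier sources. Repeated deletion of high-leverage points comes from [17,18], and discarding remote covariates before an M-fit is classical [19]. Projecting onto a smoothness class to remove spikes is from [15]. Designs in which many scores are large together appear in the perturbation theory of [20]. What we add is a leverage score that controls all spectral scales at once, a shrinkage step specific to Huber contamination, and lower bounds that rotate the eigenbasis.

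Section 2 constructs the estimators, and Section 3 states the results. Section 4 discusses computation and tuning, and Section 5 concludes. The proofs are in the Appendix.

## 2 Estimation procedure

Let $P$ be the law of $(Y,Z,U,X)$ in (1). The observations $(Y_i',Z_i',U_i',X_i')$ are independent draws from a law $P'$ in one of three neighbourhoods:

- **(Y)** $\mathrm{TV}(P,P')\le\epsilon$, and $(Z,U,X)$ has the same law under $P$ and $P'$.
- **(H)** $P'=(1-\epsilon)P+\epsilon P_1$ for an arbitrary law $P_1$.
- **(TV)** $\mathrm{TV}(P,P')\le\epsilon$.

In (Y), only the average probability of corruption is bounded. A bound at every covariate value gives a different problem [16]. We take the sample size to be $3n$, which affects only constants, and split the sample into three equal parts.

Let $K$ be the covariance operator of $X$, with eigenvalues $\lambda_j$ and a complete orthonormal system of eigenfunctions $\phi_j$. Write $\xi_j=\langle X,\phi_j\rangle$ and $\gamma_j=\langle\alpha,\phi_j\rangle$. With the constants $a,b,r,q,L$ of Section 3, define

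$$s=2b-1,\qquad \bar s=\min\{s,(q-1)a\},\qquad \kappa=\frac q{q-2},\qquad \tau=\epsilon^{1/\kappa}.$$

In constructing the estimators we replace $\epsilon$ by $\epsilon\vee n^{-1}$, which changes none of the rates below. Put $\epsilon_0=n^{-1}$ under (Y) and $\epsilon_0=\epsilon$ otherwise. The procedure uses a level $m=2^J$, a number of intervals $k$, a radius $R$ and constants $c_0,c_1$, all specified in Section 4.

**Step 1: the basis.** Fix $\vartheta\in(0,1)$ with $2a-s<a\vartheta<a-1$. This is possible because $b>a/2+1$. Set $\rho=m^{-a}$ and $T=\epsilon_0^{-2/q}$. For a positive semidefinite operator $A$, let

$$W(A)=(A+\rho)^{-\vartheta}+m^{-1/2}(A+\rho)^{-1+1/(2a)}. \tag{2}$$

For a set $\mathcal S$ of indices from the first subsample, write $K_{\mathcal S}=n^{-1}\sum_{i\in\mathcal S}X_i'\otimes X_i'$. Start from all $n$ indices. As long as some $i\in\mathcal S$ has $\langle X_i',W(K_{\mathcal S})X_i'\rangle>T$, delete it.

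Call the final operator $\hat K$ and its eigenpairs $(\hat\lambda_j,\hat\phi_j)$. The score vector of a curve $X$ is

$$V=\big(\hat\lambda_j^{-1/2}\langle X,\hat\phi_j\rangle\big)_{j:\ \hat\lambda_j\ge2\rho}.$$

**Step 2: admissible observations.** Divide $[0,1]$ into $k$ equal intervals. Discard an interval if more than $c_0n/k$ observations of the second subsample have their index in it and satisfy $|V|>R$. Let $\mathcal U$ be the union of the remaining intervals. An observation is *admissible* if $U\in\mathcal U$, $|Z|\le L$ and $|V|\le R$.

Let $\Pi$ list the products $Z_jB(U)$, where $B$ runs through the orthonormal Legendre polynomials of degree less than $r$ on each remaining interval. Put $w=(\Pi^T,V^T)^T$ for an admissible observation and $w=0$ otherwise. A coefficient vector $\theta$ determines a piecewise polynomial $\beta[\theta]$ and a slope $\alpha[\theta]$ through

$$(\Pi^T,V^T)\theta=Z^T\beta[\theta](U)+\langle\alpha[\theta],X\rangle.$$

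**Step 3: the ESL fit.** On the third subsample, let $\theta^{(0)}$ minimize $\sum_i\log\cosh(Y_i'-w_i'^T\theta)$. With $h=100L^2$ and $\bar R=(R^2+k)^{1/2}$, let $\tilde\theta$ maximize

$$\sum_i\exp\{-(Y_i'-w_i'^T\theta)^2/h\}\quad\text{subject to}\quad|\theta-\theta^{(0)}|\le c_1/\bar R. \tag{3}$$

Put $\tilde\alpha=\alpha[\tilde\theta]$ and $\tilde\beta=\beta[\tilde\theta]$. Steps 1–3 are run once for each component, with different tuning parameters.

**Step 4a: the slope.** Under (Y) and (TV), set $\hat\alpha=\tilde\alpha$.

Under (H), the curves responsible for the error in the basis are among the observed curves, and we use them to shrink $\tilde\alpha$. Let $\rho_l=2^{1-al}$. Define $Q_0$, $Q_l$ for $1\le l\le J$, and $Q_{J+1}$ as the spectral projections of $\hat K$ on $[\rho_0,\infty)$, $[\rho_l,\rho_{l-1})$ and $[0,\rho_J)$, respectively. For $l\ge1$, put $\Gamma_l=\hat KQ_l/\rho_{l-1}$.

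Write $\hat t(f)=\langle f,W(\hat K)f\rangle$, and rescale all curves of the first subsample, including the deleted ones, to

$$\bar X_i=X_i'\big/\max\{1,(\hat t(X_i')/T)^{1/2}\}.$$

With $q'=q/(q-1)$ and $\inf\emptyset=\infty$, define

$$N_l(v)=\inf\Big\{\sup_{\nu\ge0}\Big(\frac1n\sum_i|u_{\nu i}|^{q'}\Big)^{1/q'}:\ v=\sum_{\nu\ge0}2^{-\nu}\Gamma_l^\nu Q_l\,\frac1n\sum_iu_{\nu i}\bar X_i\Big\}.$$

Let $m_1=n^{1/(s+a+1)}$ and $\sigma_l=(m2^l)^{1/4}n^{-1/2}$. The estimator is $\hat\alpha=\sum_{l=0}^J\hat v_l$, where $\hat v_l=Q_l\tilde\alpha$ if $2^l\le m_1$, and otherwise

$$\hat v_l=\arg\min_v\big\{\|Q_l\tilde\alpha-v\|^2+(\sigma_l/\tau)N_l(v)^2\big\}. \tag{4}$$

**Step 4b: the varying coefficients.** With $\mathcal B$ the rate in Theorem 2, define

$$\|g\|_*=\inf\big\{\epsilon^{-1}\|g_1\|_{L^1(\mathcal U)}+\mathcal B^{-1/2}\|g_2\|_{L^2(\mathcal U)}:\ g=g_1+g_2\text{ on }\mathcal U\big\}.$$

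Let $\hat\beta$ minimize $\|g-\tilde\beta\|_*$ over all $g$ satisfying (C4) below.

## 3 Theoretical results

Fix $a>1$, $b>a/2+1$, $r>2$, $q\ge4$ and $p\ge1$, and then a sufficiently large constant $L$. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm. Let $\mathcal P$ be the class of laws following (1) that satisfy these conditions.

**(C1)** $EX=0$ and $E|\xi_j|^q\le L\lambda_j^{q/2}$ for all $j$.

**(C2)** $L^{-1}j^{-a}\le\lambda_j\le Lj^{-a}$, $\ \lambda_j-\lambda_{j+1}\ge L^{-1}j^{-a-1}$ and $|\gamma_j|\le Lj^{-b}$ for all $j$.

**(C3)** The density of $U$ lies in $[L^{-1},L]$, $|Z|\le L$, and the eigenvalues of $E(ZZ^T\mid U)$ are at least $L^{-1}$.

**(C4)** Each $\beta_j$ has Hölder norm of order $r$ at most $L$.

**(C5)** $E\{\langle f,X\rangle-Z^Tg(U)\}^2\ge L^{-1}\langle f,Kf\rangle$ for all square-integrable $f$ and $g$.

**(C6)** The error $e$ is symmetric and independent of $(Z,U,X)$, and $P(|e|\le L)\ge3/4$.

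For $q=4$, (C1) and (C2) are the standard conditions of [2,6]. Unlike [6], we assume bounded $Z$, symmetric errors, and the nondegeneracy in (C3) and (C5). Without some condition like (C5), the two components need not be identifiable. Condition (C6) allows Cauchy errors.

We call $\mathcal R_n$ the *minimax rate* for a neighbourhood if both of the following hold:

- Some estimator has squared $L^2$ error $O_p(\mathcal R_n)$, uniformly over $P\in\mathcal P$ and $P'$ in the neighbourhood of $P$.
- There is $c>0$ such that, for all large $n$, every estimator has squared error at least $c\mathcal R_n$ with probability at least $c$ under some such pair.

**Theorem 1.** *Assume (C1)–(C6), and let $\epsilon=\epsilon_n\to0$ be known, with $\epsilon=0$ allowed. The minimax rates for $\alpha$ under (Y), (H) and (TV) are*

$$\begin{aligned}
\mathcal A_Y&=n^{-\frac s{s+a+1}}+\epsilon^{\frac{2s}{s+a+\kappa}},\\
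\mathcal A_H&=n^{-\frac s{s+a+1}}+\epsilon^{\frac{2\bar s}{\bar s+a+\kappa}}+n^{-1}(n\tau^2)^{\frac a{2a-1}},\\
\mathcal A_{TV}&=n^{-\frac s{s+a+1}}+\epsilon^{\frac{2\bar s}{\bar s+a+\kappa}}+n^{-1}(n\tau^2)^{\frac{a+1}{2a}}.
\end{aligned}$$

*They are attained by $\hat\alpha$. The rates are the same when $\beta$ is known, and so they also hold in the functional linear model.*

**Theorem 2.** *Under the assumptions of Theorem 1, put $s_*=s$ for (Y) and $s_*=\bar s$ for (H) and (TV). The minimax rate for $\beta$ is*

$$\mathcal B=n^{-\frac{2r}{2r+1}}+\epsilon^{\frac{2r+1}{r+1}}+\epsilon^{\frac{2(s_*+a)}{s_*+a+\kappa}},$$

*and it is attained by $\hat\beta$. When $\alpha$ is known, the minimax rate is the sum of the first two terms.*

The modulus of continuity of [12,13] is

$$\omega(\epsilon)=\sup\{\|\alpha_+-\alpha_-\|^2:\ P_\pm\in\mathcal P,\ \mathrm{TV}(P_+,P_-)\le\epsilon/(1-\epsilon)\}.$$

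**Corollary 1.** *Under (C1)–(C6), $\omega(\epsilon)\asymp\epsilon^{2\bar s/(\bar s+a+\kappa)}$ as $\epsilon\to0$. Moreover:*

1. *If $s\le(q-1)a$, then $\mathcal A_Y\asymp\mathcal A_H\asymp\mathcal A_{TV}$.*
2. *If $s>(q-1)a$, there is $t>0$ such that, for $\epsilon=n^{-t}$, both $\mathcal A_H/\mathcal A_Y$ and $\mathcal A_{TV}/\mathcal A_H$ grow polynomially in $n$.*
3. *If $s>(q-1)(a+1)$, there is $t>0$ such that, for $\epsilon=n^{-t}$, the ratio of $\mathcal A_H$ to $n^{-s/(s+a+1)}\vee\omega(\epsilon)$ grows polynomially in $n$.*

For example, take $q=4$, $a=2$, $b=14$ and $\epsilon=n^{-3/4}$. The uncontaminated rate, the modulus and $\mathcal A_Y$ all have order $n^{-9/10}$. In contrast, $\mathcal A_H\asymp n^{-5/6}$ and $\mathcal A_{TV}\asymp n^{-13/16}$.

**Remark 1.** The theorems settle, for the class $\mathcal P$, the question in Remark 1 of [6] of how the components affect each other. Without contamination, the classical rates of [2] and [21] are attained together, with no relation required between $r$ and $(a,b)$. With contamination, the influence runs in one direction. The slope rate never involves $r$, but the third term of $\mathcal B$ exceeds the second in order exactly when $\kappa(2r+1)>s_*+a$.

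**Remark 2.** The lower bounds that do not involve $b$ hold with normal errors and with $\alpha$ a multiple of $\phi_1$. A floor of this kind remains if (C1) is strengthened to $E|\langle f,X\rangle|^q\le L\langle f,Kf\rangle^{q/2}$ for all $f$. In that case the Appendix proves the lower bound $\epsilon^{2-2/q}$ under (H) and (TV), for every $b$.

## 4 Computational issue

### 4.1 Algorithm implementation

Step 1 makes at most $n$ deletions, each requiring an eigendecomposition of a Gram matrix. The pilot fit and both parts of Step 4 are convex problems. The proof of Lemma 3 shows that (3) is strongly concave on its constraint set with probability tending to one. On that event, it has no local maximum other than $\tilde\theta$.

### 4.2 Selection of tuning parameters

The constants $c_0$ (small), $C_0$ (large) and $c_1$ (small) are chosen in this order in Lemmas 2 and 3. They depend only on the constants defining $\mathcal P$. The level $m$ is always rounded up to a power of two.

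For the slope, let $\iota=0$ under (H) and $\iota=1$ otherwise, and put

$$m_1=n^{\frac1{s+a+1}},\quad m_2=\epsilon^{-\frac2{s+a+\kappa}},\quad m_3=(n\tau^2)^{\frac1{2a-1+\iota}},\quad m_4=\epsilon^{-\frac2{qa+\kappa}}.$$

Write $m'=m_1\wedge m_2$ and $m''=m_3\wedge m_4$. Take $m=m'$ under (Y) and $m=m'\vee m''$ otherwise, together with

$$k=\lceil n^{1/(2r)}\wedge\epsilon^{-1/r}\rceil,\qquad R^2=C_0m^\kappa. \tag{5}$$

For the varying coefficients, take

$$m=n^{\frac1{s_*+a}}\wedge\epsilon^{-\frac2{s_*+a+\kappa}},\quad k=\lceil n^{\frac1{2r+1}}\wedge\epsilon^{-\frac1r}\rceil,\quad R^2=C_0\big\{m^\kappa+(k\wedge\epsilon^{-\frac1{r+1}})\big\}. \tag{6}$$

## 5 Concluding remarks

Sun and Liu [6] note that reliance on the estimated covariance is a weakness of FPC methods. Under (C1)–(C6), part of this weakness belongs to the problem itself. Once curves may be contaminated, smoothness beyond $s=(q-1)a$ no longer reduces the contamination terms, whatever basis or loss is used.

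Our estimators use $\epsilon$ and the constants defining $\mathcal P$, and we do not address adaptation to them. The upper bounds rely on independent subsamples, so they do not cover an adversary who inspects the whole sample before corrupting it. We also leave open the exact rates under the stronger moment condition of Remark 2.

## Appendix

Constants implicit in $\lesssim$ and $\asymp$ depend only on $(a,b,r,q,p,L)$. All stochastic orders are uniform over $(P,P')$, and "w.h.p." means with probability tending to one uniformly. Since $1/\kappa+2/q=1$, every $x>0$ satisfies

$$\tau^2x^{1-2a}=(\epsilon^2x^\kappa)^{1/\kappa}(x^{-qa})^{2/q}\le\epsilon^2x^\kappa+x^{-qa}. \tag{A1}$$

In particular, $\tau^2m_4^{1-2a}=\epsilon^2m_4^\kappa=m_4^{-qa}$.

### A.1 Three lemmas

Here $\epsilon\ge1/n$. Couple each observation with an unprimed draw from $P$, so that the pairs are independent and identically distributed and their members differ with probability at most $\epsilon$. Under (Y), the covariates agree. Under (H), an independent Bernoulli($\epsilon$) variable decides whether the draw is replaced.

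Put $d=m+k$, $\tau_0=\epsilon_0^{1/\kappa}$ and

$$\Delta^2=k^{-2r}+m^{-a}\big(m^{-s}+\tau_0^2m^{1-a}+n^{-1}\big).$$

The lemmas assume

$$d^3/n\to0,\qquad\epsilon\bar R^2\to0,\qquad C_0m^\kappa\le R^2\lesssim d^2,\qquad\Delta^2\lesssim d/n+\epsilon^2R^2. \tag{A2}$$

We verify (A2) for both tunings in Section A.2. It implies $m\tau\to0$ and $\bar R\Delta\to0$.

Write $t(f)=\langle f,W(K)f\rangle$. By the Löwner–Heinz theorem, $A\mapsto A^{-x}$ reverses operator order for $0<x\le1$. Thus $A+\rho\succeq c(A'+\rho)$ with $c\le1$ implies $W(A)\preceq c^{-1}W(A')$. Also $(A+\rho)^{-1}\preceq mW(A)$, by (2). Minkowski's inequality, (C1) and (C2) give

$$\{Et(X)^{q/2}\}^{2/q}\lesssim\sum_j\lambda_j^{1-\vartheta}+m^{-1/2}\Big(\sum_{j\le m}j^{-1/2}+m^{a-1/2}\sum_{j>m}j^{-a}\Big)\lesssim1. \tag{A3}$$

**Lemma 1.** *(a) W.h.p., $\frac12(K+\rho)\preceq\hat K+\rho\preceq2(K+\rho)$.*

*(b) $\|Q_{J+1}\alpha\|^2=O_p(m^{-s}+\tau_0^2m^{1-a}+n^{-1})$.*

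*(c) Under (H), $Q_l\alpha=v_l+y_l$ for $1\le l\le J$, where*

$$\max_lN_l(v_l)=O_p(\tau),\qquad\sum_{2^l>m_1}\|y_l\|^2=O_p(m_1^{-s}).$$

*In addition, $n^{-1}\sum_i\hat t(\bar X_i)^{q/2}=O_p(1)$.*

*Proof.* Under (H), and in this proof only, set $X_i=0$ whenever observation $i$ is replaced. Then each $X_i$ equals $0$ or $X_i'$. The covariance becomes $(1-\epsilon)K$, with the same eigenfunctions, and (C1) and (C2) hold with a larger constant. We keep the notation $K,\lambda_j,t$ for this law. This does not affect (a), which we prove with factors $1+o_p(1)$.

(a) Let $G=\{i:X_i'=X_i,\ t(X_i)\le T/2\}$, and let $I$ be its complement. By (A3), Markov's inequality and Hölder's inequality,

$$|I|/n=O_p(\epsilon_0),\qquad n^{-1}\sum_{i\in I}t(X_i)=O_p(\tau_0). \tag{A4}$$

Put $K_n=n^{-1}\sum_iX_i\otimes X_i$ and $D=(K+\rho)^{-1/2}$. Since $\|DX_i\|^2\le mt(X_i)$, the Hilbert–Schmidt norm of $D(K_n-K)D$ is $O_p(m/\sqrt n)$. The trace of the positive operator $D(K_n-K_G)D$ is $O_p(m\tau_0)$. Hence $K_G+\rho$ and $K+\rho$ agree in operator order up to factors $1+o_p(1)$.

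Consequently, w.h.p. $\langle X_i,W(K_{\mathcal S})X_i\rangle\le2t(X_i)\le T$ whenever $i\in G\subset\mathcal S$. So no member of $G$ is ever deleted, and $\hat K=K_G+K_{I'}$ for some $I'\subset I$. The stopping rule gives

$$\operatorname{tr}\{(\hat K+\rho)^{-1}K_{I'}\}\le mT|I|/n=O_p(m\tau_0)=o_p(1).$$

Thus $K_{I'}\preceq o_p(1)(\hat K+\rho)$, which proves (a). In particular, w.h.p. $t$ and $\hat t$ agree within a factor of two.

(b) Let $1\le l\le J+1$ and $\mathcal J_l=\{j:\lambda_j\ge2\rho_{l-1}\}$. For $j\in\mathcal J_l$, the identity $(\lambda_j-\hat K)Q_l\phi_j=Q_l(K-\hat K)\phi_j$ and the bound $\|\Gamma_l\|\le1$ give

$$Q_l\phi_j=\lambda_j^{-1}\sum_{\nu\ge0}(\rho_{l-1}/\lambda_j)^\nu\,\Gamma_l^\nu Q_l(K-\hat K)\phi_j.$$

Substitute

$$K-\hat K=(K-K_n)+\frac1n\sum_{i\in I}X_i\otimes X_i-\frac1n\sum_{i\in I'}X_i'\otimes X_i'.$$

We obtain $Q_l\alpha=v_l+y_l$, where

$$v_l=\sum_{\nu\ge0}2^{-\nu}\Gamma_l^\nu Q_l\,\frac1n\Big\{\sum_{i\in I}u_{l\nu}(X_i)X_i-\sum_{i\in I'}u_{l\nu}(X_i')X_i'\Big\}, \tag{A5}$$

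$$u_{l\nu}(f)=\sum_{j\in\mathcal J_l}\gamma_j\lambda_j^{-1}(2\rho_{l-1}/\lambda_j)^\nu\langle f,\phi_j\rangle.$$

The remainder $y_l$ collects the indices outside $\mathcal J_l$ and the term $K-K_n$, so

$$\|y_l\|\lesssim2^{-ls/2}+\sum_j|\gamma_j|\lambda_j^{-1}\|Q_l(K-K_n)\phi_j\|.$$

Now $E\|(K-K_n)\phi_j\|^2\le E(\|X\|^2\xi_j^2)/n\lesssim\lambda_j/n$, and $\sum_j|\gamma_j|\lambda_j^{-1/2}\lesssim1$. Minkowski's inequality and the orthogonality of the $Q_l$ therefore give, for $l_0\ge1$,

$$\sum_{l\ge l_0}\|y_l\|^2=O_p(2^{-l_0s}+n^{-1}). \tag{A6}$$

We have $\lambda_j\ge\rho$ on $\mathcal J_l$, and $\sum_j\gamma_j^2\lambda_j^{\vartheta-2}\lesssim1$ because $a\vartheta>2a-s$. The Cauchy–Schwarz inequality and the first term of (2) give the first bound below. The second term of (2) gives the second:

$$|u_{l\nu}(f)|^2\lesssim t(f),\qquad\|Q_lf\|^2\lesssim\rho_l(m2^l)^{1/2}\,\hat t(f). \tag{A7}$$

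Since $\hat t(X_i')\le T$ on $I'$, (A4), (A5) and (A7) imply $\|v_{J+1}\|=O_p(\tau_0m^{(1-a)/2})$. Together with (A6), this proves (b).

(c) The bound on the $y_l$ follows from (A6) and $n^{-1}\le m_1^{-s}$. Under (H), every nonzero curve in (A5) is an observed curve. Rewrite it as a multiple of $\bar X_i$. By (A7), the coefficient of $\bar X_i$ is at most a constant times

$$1_{i\in I}\{T^{1/2}+T^{-1/2}t(X_i)\},$$

for all $l$ and $\nu$. Hölder's inequality, (A3) and (A4) give

$$\max_lN_l(v_l)=O_p\big(T^{1/2}\epsilon^{1/q'}+T^{-1/2}\epsilon^{1/q'-2/q}\big)=O_p(\tau).$$

Finally, w.h.p.

$$\frac1n\sum_i\hat t(\bar X_i)^{q/2}\le\frac1n\sum_{i\in G}\{2t(X_i)\}^{q/2}+\frac{|I|}nT^{q/2}=O_p(1).\qquad\square$$

From now on, expectations are conditional on the first two subsamples. Let $\Sigma=E(ww^T)$ for a new draw from $P$.

**Lemma 2.** *For suitable $c_0$ and $C_0$, the following hold w.h.p.*

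*(a) $\operatorname{rank}(Q_0+\dots+Q_l)\lesssim2^l$ for $l\le J$, and $E|w|^4\lesssim d^2$.*

*(b) The set $[0,1]\setminus\mathcal U$ has length $O(R^{-2})$, and the eigenvalues of $\Sigma$ are bounded above and away from zero.*

*(c) Every possible regressor $w$, corrupted or not, satisfies $|w|\lesssim\bar R$ and $\Sigma^{-1}w=\theta_w+O(R)$, where $\alpha[\theta_w]=0$ and $\|\beta[\theta_w]\|_{L^1}\lesssim1$.*

*Proof.* (a) On the range of $Q_0+\dots+Q_J$ we have $\hat K\succeq2\rho$. There, Lemma 1(a) gives $\hat K/4\preceq K\preceq3\hat K$ as quadratic forms. The rank bound follows from the min–max principle and (C2). The eigenvalues of $E(VV^T)$ lie in $[1/4,3]$.

Also $|V|^2\le3\langle X,(K+\rho)^{-1}X\rangle\le3mt(X)$, so $E|V|^q\lesssim m^{q/2}$. Since $|\Pi|^2\lesssim k$, this proves (a).

(b) For large $C_0$,

$$P(|V|>R)\le CR^{-2}(m^\kappa/R^2)^{(q-2)/2}\le R^{-2}.$$

We have $\epsilon R^2\to0$ and $n/R^2\to\infty$. By Chebyshev's inequality, w.h.p. at most $3n/R^2$ observations of the second subsample have $|V|>R$. The discarded intervals thus have total length at most $3/(c_0R^2)$.

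Suppose an interval $\mathcal I$ has $P(U\in\mathcal I,|V|>R)>3c_0/k$. Since $\epsilon k\to0$, the corresponding probability under $P'$ exceeds $2c_0/k$. Chernoff's inequality shows that all such intervals are discarded with probability at least $1-ke^{-cn/k}$.

Let $\Omega$ be the event that the new draw is admissible, and split $\theta=(\theta_1,\theta_2)$ according to $(\Pi,V)$. Summing over the remaining intervals gives the first bound below, and Hölder's inequality gives the second:

$$E\{(\Pi^T\theta_1)^21_{\Omega^c}\}\lesssim c_0|\theta_1|^2,\qquad E(|V|^21_{\Omega^c})\lesssim mP(\Omega^c)^{1/\kappa}\lesssim(c_0C_0)^{-1/\kappa}.$$

By (C5), $E(\Pi^T\theta_1+V^T\theta_2)^2\gtrsim|\theta_2|^2$. By (C3), $E(\Pi^T\theta_1)^2\asymp|\theta_1|^2$. The triangle inequality then gives $E(\Pi^T\theta_1+V^T\theta_2)^2\asymp|\theta|^2$. None of these implicit constants depends on $c_0$ or $C_0$. Taking $c_0$ small and then $C_0$ large proves (b).

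(c) The bound $|w|\lesssim\bar R$ follows from admissibility. The block $\Sigma_{11}$ belonging to $\Pi$ is block diagonal over the intervals. For $w=(\Pi,V)$, put $\theta_w=(\Sigma_{11}^{-1}\Pi,0)$. The function $\beta[\theta_w]$ is supported on one interval and is $O(k)$ there, so its $L^1$ norm is $O(1)$.

Since $|V|\le R$ on $\Omega$, it follows that $|\Sigma_{21}\Sigma_{11}^{-1}\Pi|\lesssim R\|\beta[\theta_w]\|_{L^1}\lesssim R$. Hence $|w-\Sigma\theta_w|\lesssim R$, and (b) completes the proof. $\square$

Choose $\theta^*$ so that $\alpha[\theta^*]=\alpha-Q_{J+1}\alpha$ and $\beta[\theta^*]$ is a piecewise Taylor approximation of $\beta$ on $\mathcal U$, with uniform error $O(k^{-r})$.

**Lemma 3.** *For small $c_1$,*

$$\tilde\theta=\theta^*+\zeta+\theta^\circ+O_p(n^{-1/2}+\Delta+\epsilon R),$$

*with the remainder measured in Euclidean norm. Here $\alpha[\theta^\circ]=0$ and $\|\beta[\theta^\circ]\|_{L^1}=O_p(\epsilon)$. On the event of Lemma 2, $(E|v^T\zeta|^q)^{1/q}\lesssim|v|/\sqrt n$ for every $v$.*

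*Proof.* For admissible clean draws write $Y_i=w_i^T\theta^*+\Delta_i+e_i$, and put $\Delta_i=0$ for the others. On the range of $Q_{J+1}$ we have $K\preceq6\rho$ as a quadratic form. Lemma 1(b) therefore gives $n^{-1}\sum_i\Delta_i^2=O_p(\Delta^2)$.

Let $\ell(x)$ be either $\log\cosh x$ or $\frac h2(1-e^{-x^2/h})$. Put $\psi=\ell'$ and $\mathcal L(\theta)=n^{-1}\sum_i\ell(Y_i'-w_i'^T\theta)$. In both cases, $\psi$ is odd and $\psi,\psi',\psi''$ are bounded. By (C6), $F=E\psi'(e)$ is bounded away from zero. For the ESL, this holds because $\psi'\ge0.97$ on $[-L,L]$ and $\psi'\ge-0.45$ everywhere.

Define

$$\zeta=(F\Sigma)^{-1}n^{-1}\sum_iw_i\psi(e_i).$$

Its summands are independent and centred. For $|v|=1$, Rosenthal's inequality gives

$$E|v^T\zeta|^q\lesssim n^{-q/2}+n^{1-q}\bar R^{q-2}\lesssim n^{-q/2}.$$

Thus $|\zeta|=O_p(\sqrt{d/n})=o_p(1/\bar R)$. Separating the $i$th summand of $\zeta$ from the others gives

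$$E(w_i^T\zeta)^4\lesssim n^{-2}E|w|^4+n^{-4}E|w|^8\lesssim d^2/n^2. \tag{A8}$$

Put $\Sigma_n=n^{-1}\sum_iw_iw_i^T$ and $\Psi_n=n^{-1}\sum_i\psi'(e_i)w_iw_i^T$. By Lemma 2(a), both $\Sigma_n-\Sigma$ and $\Psi_n-F\Sigma$ are $O_p(d/\sqrt n)$ in Frobenius norm.

On the ball $|\theta-\theta^*|\le2c_1/\bar R$, the boundedness of $\psi'$ and $\psi''$ gives

$$\|\nabla^2\mathcal L(\theta)-\Psi_n\|\le Cc_1\|\Sigma_n\|+O_p(\bar R\Delta+\epsilon\bar R^2).$$

For small $c_1$, both objectives are therefore strongly convex on this ball w.h.p., with a constant modulus.

For any $\delta$, Taylor's formula gives

$$\psi\{e_i+\Delta_i-w_i^T(\zeta+\delta)\}=\psi(e_i)-\psi'(e_i)w_i^T(\zeta+\delta)+O\{|\Delta_i|+(w_i^T\zeta)^2\}+O\{(w_i^T\delta)^2\}.$$

Multiply by $w_i$ and average. Use (A8), the bound $d^{3/2}/n\lesssim n^{-1/2}$, and the inequality $|n^{-1}\sum_ix_iw_i|^2\le\|\Sigma_n\|\,n^{-1}\sum_ix_i^2$. Uniformly in $\delta$, this yields

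$$-\nabla\mathcal L(\theta^*+\zeta+\delta)=-F\Sigma\delta+g(\delta)+O_p\big(n^{-1/2}+\Delta+d|\delta|/\sqrt n\big). \tag{A9}$$

The vector $g(\delta)$ collects the last Taylor remainder and the differences between corrupted and clean summands. It is a linear combination of the $w_i$ and $w_i'$ whose absolute coefficients sum to $O_p(\epsilon+|\delta|^2)$.

At $\delta=0$, the gradient is $O_p(n^{-1/2}+\Delta+\epsilon\bar R)=o_p(1/\bar R)$. Strong convexity gives a stationary point $\theta^*+\zeta+\hat\delta$ with

$$|\hat\delta|=O_p(n^{-1/2}+\Delta+\epsilon\bar R).$$

For the convex loss $\log\cosh$, this point is the unique global minimizer $\theta^{(0)}$. The constraint set in (3) then lies in the ball of strong convexity and contains the ESL stationary point. That point is therefore $\tilde\theta$.

By (A2) and $\epsilon\ge1/n$, we have $|\hat\delta|^2=O_p(\epsilon+\Delta^2)$ and $d\bar R/\sqrt n\lesssim R$. So (A9) gives

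$$F\Sigma\hat\delta=g(\hat\delta)+O_p(n^{-1/2}+\Delta+\epsilon R).$$

Split $g(\hat\delta)$ in the proportions $\Delta^2:\epsilon$. The first part has norm $O_p(\bar R\Delta^2)=o_p(\Delta)$. The absolute coefficients of the second part sum to $O_p(\epsilon)$. By Lemma 2(c), its image under $(F\Sigma)^{-1}$ is $\theta^\circ+O_p(\epsilon R)$, with $\theta^\circ$ as claimed. $\square$

### A.2 Upper bounds

**Proof of the upper bounds in Theorem 1.** We first check (A2). Since $s+a+1>4$, we have $m'\le n^{1/4}$. If $m''\ge1$, then (A1) gives

$$(m'')^{2a-1}\le n\tau^2=nm_4^{2a-1-qa}\le n(m'')^{2a-1-qa},$$

so $m''\le n^{1/(qa)}$. Together with (5), this gives $d\lesssim n^{1/4}$. Also $m\lesssim\epsilon^{-2/(\bar s+a+\kappa)}$ and $\bar s+a>3>\kappa$. Hence $\epsilon m^\kappa\to0$, and clearly $\epsilon k\to0$.

The definitions of $m_1,\dots,m_4$ give

$$\begin{aligned}
m^{-s}&\le m^{a+1}/n+m^{a+\kappa}\epsilon^2&&\text{for }m\ge m',\\
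\tau^2m^{1-a}&\le m^{a+\iota}/n+m^{a+\kappa}\epsilon^2&&\text{for }m\ge m''.
\end{aligned} \tag{A10}$$

At $m'$ and $m''$, respectively, the two sides agree within a factor of two. Moreover, $k^{-2r}\le n^{-1}+\epsilon^2$, and $\tau_0^2\le n^{-1}$ under (Y). This proves (A2).

Put

$$D_m=m^{-s}+\tau_0^2m^{1-a}+m^{a+\iota}/n+m^{a+\kappa}\epsilon^2.$$

Under (Y), (A10) gives $D_m\lesssim m_1^{-s}+m_2^{-s}=\mathcal A_Y$. In the other two cases it gives

$$D_m\lesssim m_1^{-s}+m_2^{-s}+\tau^2m_3^{1-a}+\tau^2m_4^{1-a}. \tag{A11}$$

Here $\tau^2m_3^{1-a}=m_3^{a+\iota}/n$ is the third term of $\mathcal A_H$ or $\mathcal A_{TV}$. Also $\tau^2m_4^{1-a}=m_4^{-(q-1)a}$, and

$$m_2^{-s}+m_4^{-(q-1)a}\asymp\epsilon^{2\bar s/(\bar s+a+\kappa)}.$$

So the right side of (A11) has the order of the claimed rate.

Since $\|\alpha[\theta]\|^2\le m^a|\theta|^2$, Lemmas 1(b) and 3 give

$$\|\tilde\alpha-\alpha-\alpha[\zeta]\|^2=O_p(D_m). \tag{A12}$$

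For $\zeta_l=Q_l\alpha[\zeta]$, Lemmas 2(a) and 3 give $E\|\zeta_l\|^2\lesssim2^{l(a+1)}/n$. Summing over $l\le J$ proves the result under (Y) and (TV), where $\iota=1$.

Under (H), the blocks with $2^l\le m_1$, together with the block $J+1$, contribute $O_p(D_m+m_1^{-s})$. For each remaining block, write $Q_l\tilde\alpha=v_l+\zeta_l+y_l'$. By Lemma 1(c) and (A12), $\sum_l\|y_l'\|^2=O_p(D_m+m_1^{-s})$.

Hölder's inequality gives $|\langle v,\zeta_l\rangle|\le N_l(v)M_l$, where

$$M_l=\sum_{\nu\ge0}2^{-\nu}\Big(\frac1n\sum_i|\langle\Gamma_l^\nu Q_l\bar X_i,\zeta_l\rangle|^q\Big)^{1/q}.$$

Comparing the criterion (4) at $\hat v_l$ and at $v_l$, we get

$$\|\hat v_l-v_l\|^2+\frac{\sigma_l}\tau N_l(\hat v_l)^2\le\frac{\sigma_l}\tau N_l(v_l)^2+2\{N_l(\hat v_l)+N_l(v_l)\}M_l+2\|\hat v_l-v_l\|\,\|y_l'\|.$$

By Young's inequality,

$$\|\hat v_l-v_l\|^2\le4\frac{\sigma_l}\tau N_l(v_l)^2+4\frac\tau{\sigma_l}M_l^2+4\|y_l'\|^2. \tag{A13}$$

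By Lemma 3 and (A7), the $i$th inner product in $M_l$ has conditional $L^q$ norm at most a constant times

$$(n\rho_l)^{-1/2}\|Q_l\bar X_i\|\lesssim\sigma_l\,\hat t(\bar X_i)^{1/2}.$$

Hence $EM_l^2\lesssim\sigma_l^2\{n^{-1}\sum_i\hat t(\bar X_i)^{q/2}\}^{2/q}$. By Lemma 1(c), the first two terms of (A13) sum to $O_p(\tau\sum_l\sigma_l)=O_p(\tau\sqrt{m/n})$. Finally,

$$\tau\sqrt{m/n}\le\tau^2m^{1-a}+m^a/n\le D_m.$$

Adding the bound on the $y_l$ gives $\|\hat\alpha-\alpha\|^2=O_p(D_m+m_1^{-s})=O_p(\mathcal A_H)$. $\square$

**Proof of the upper bounds in Theorem 2.** Use the tuning (6). Since $s_*+a>3$ and $r>2$, the first three conditions in (A2) hold. We also have $m^{-a-s_*}\le n^{-1}+\epsilon^2m^\kappa$ and $k^{-2r}\le k/n+\epsilon^2$. Using (A1) under (H) and (TV), and $\tau_0^2\le n^{-1}$ under (Y), we obtain

$$\Delta^2\lesssim k/n+\epsilon^2R^2\lesssim\mathcal B.$$

Thus (A2) holds. Lemma 3 gives $E\|\beta[\zeta]\|^2\lesssim k/n$, and therefore $\|\tilde\beta-\beta\|_*=O_p(1)$.

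Put $f=\hat\beta-\beta$. By the definition of $\hat\beta$, $\|f\|_*=O_p(1)$. If $\ell_0$ is the length of $[0,1]\setminus\mathcal U$, then

$$\|f\|^2\le\ell_0\|f\|_\infty^2+O_p\big(\epsilon\|f\|_\infty+\mathcal B^{1/2}\|f\|\big). \tag{A14}$$

On an interval of length $x\le1$, $f$ is within $O(x^r)$ of a polynomial of fixed degree. Equivalence of norms on such polynomials gives $\|f\|_\infty\lesssim x^r+x^{-1/2}\|f\|$. Optimizing in $x$ gives $\|f\|_\infty\lesssim\|f\|^{2r/(2r+1)}$. Substituting this in (A14) yields

$$\|f\|^2=O_p\big(\ell_0^{2r+1}+\epsilon^{(2r+1)/(r+1)}+\mathcal B\big).$$

By Lemma 2(b) and (6), w.h.p. $\ell_0^{2r+1}\lesssim k^{-2r-1}+\epsilon^{(2r+1)/(r+1)}\lesssim\mathcal B$. This proves the rate.

If $\alpha$ is known, subtract $\langle\alpha,X_i'\rangle$ from $Y_i'$, omit $V$, keep all intervals and take $R=1$. The same argument applies with $\Delta=k^{-r}$ and without the third term of $\mathcal B$. $\square$

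### A.3 Lower bounds

We use two standard reductions.

**(L1)** Suppose $P_\pm\in\mathcal P$ and $\mathrm{TV}(P_+,P_-)\le\epsilon$. The normalized maximum of the two measures belongs to both (H) neighbourhoods, and hence to both (TV) neighbourhoods [12]. If the covariate laws agree, then $P_+$ belongs to both (Y) neighbourhoods. In each case, every estimator errs by at least half the parameter distance with probability at least $1/2$ under one of the two hypotheses.

**(L2)** Suppose parameters indexed by $v\in\{-1,1\}^N$ have squared distances at least $x$ times their Hamming distances. Suppose also that the sample laws at adjacent vertices have Kullback–Leibler (KL) divergence at most $1/2$. By Assouad's lemma [22], every decoder has expected Hamming error at least $N/4$ at some vertex. That error is at least $N/8$ with probability at least $1/7$. Hence the squared estimation error is at least of order $Nx$ with probability at least $1/7$.

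**Proof of the lower bounds in Theorems 1 and 2.** Let $e$ be standard normal, $U$ uniform, and the coordinates of $Z$ random signs, all independent. Fix an orthonormal basis $(f_j)$, and put $\mu_j=j^{-a}$ and $\Lambda=\sum_j\mu_jf_j\otimes f_j$. For an integer $m\ge1$, write $\mathcal M=\{m+1,\dots,2m\}$. Below, $c>0$ is a small constant and unspecified components are zero.

*(i) The classical terms and a local spike.* Let $X$ be Gaussian with covariance $\Lambda$, independent of $(Z,U)$.

Take $m=\lceil m_1\rceil$ and $\alpha_v=c\sum_{j\in\mathcal M}v_jj^{-b}f_j$. Adjacent sample laws have KL divergence $O(c^2nm^{-a-2b})=O(c^2)$, so (L2) gives $m_1^{-s}$. Likewise, placing $k=\lceil n^{1/(2r+1)}\rceil$ disjoint smooth bumps of height $\pm ck^{-r}$ in $\beta_1$ gives $n^{-2r/(2r+1)}$.

Next let $\beta_1$ be a single bump of width $x=\epsilon^{1/(r+1)}$ and height $\pm cx^r$. The total variation distance is $O(cx^{r+1})\le\epsilon$. Thus (L1) gives $x^{2r+1}=\epsilon^{(2r+1)/(r+1)}$. Both bounds for $\beta$ hold when $\alpha$ is known.

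*(ii) A direction carried by few observations.* Let $u$ be a unit vector supported on $\mathcal M$ with $u_j\asymp m^{-1/2}$. Let $\chi^0$ be a sequence of independent standard normal variables. Let $S$ equal $\pm m^{\kappa/2}$ with probability $m^{-\kappa}/2$ each, and zero otherwise. Take $\chi^0$, $S$ and $(Z,U,e)$ independent.

Put $S^*=S$ when bounding the error for $\alpha$, and $S^*=(S+Z_1)/\sqrt2$ when bounding it for $\beta$. Define

$$\chi=\chi^0+u(S^*-u^T\chi^0),\qquad X^0=\sum_j\mu_j^{1/2}\chi_jf_j.$$

Then $X^0$ has covariance $\Lambda$, and its conditional covariance given $(Z,U)$ is at least $\Lambda/2$. Moreover,

$$E|\chi_j|^q\lesssim1+m^{-q/2+\kappa(q/2-1)}\lesssim1,\qquad u^T\chi=S^*,\qquad E|S|=m^{-\kappa/2}.$$

So $X^0$ satisfies all the design conditions.

Take $X=X^0$, $m=\lceil m_2\rceil$, $u_j=m^{-1/2}$, $\delta=cm^{-(a+s)/2}$ and

$$\alpha_\pm=\pm\delta\sum_{j\in\mathcal M}u_j\mu_j^{-1/2}f_j.$$

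Then (C2) holds and $\langle\alpha_\pm,X\rangle=\pm\delta S^*$. When $S^*=(S+Z_1)/\sqrt2$, also put $\beta_1\equiv\mp\delta/\sqrt2$.

In either version, the two regression functions differ by at most $2\delta|S|$. The total variation distance is therefore $O(\delta m^{-\kappa/2})\le\epsilon$. In all three neighbourhoods, (L1) gives $m_2^{-s}$ for $\alpha$, and $\delta^2\asymp\epsilon^{2(s+a)/(s+a+\kappa)}$ for $\beta$. This completes case (Y).

*(iii) Rotating the eigenbasis.* Let $1\le m\le\lceil m_4\rceil$, $\epsilon_1=\epsilon/2$ and $\tau_1=\epsilon_1^{1/\kappa}$. For $v\in\{-1,1\}^{\mathcal M}$, put $z_v=f_1+\sum_{j\in\mathcal M}v_j\mu_j^{1/2}f_j$. By an independent random choice, let

$$X=\begin{cases}(1-\epsilon_1)^{-1/2}X^0&\text{with probability }1-\epsilon_1,\\ \pm\epsilon_1^{-1/q}z_v&\text{with probability }\epsilon_1/2\text{ each}.\end{cases}$$

Its covariance is $K_v=\Lambda+\tau_1z_v\otimes z_v$, and $E|\langle X,f_j\rangle|^q\lesssim\mu_j^{q/2}$.

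We must verify the conditions in the eigenbasis of $K_v$. Only indices in $\mathcal M_1=\{1\}\cup\mathcal M$ are affected. Since $qa>\kappa$,

$$\varpi:=\tau_1\max_{i\in\mathcal M_1}\sum_{j\in\mathcal M_1\setminus\{i\}}\frac{\mu_j}{|\mu_i-\mu_j|}\lesssim\tau m\log(2m)\to0.$$

Any solution $\lambda$ of

$$\tau_1\sum_{j\in\mathcal M_1}\frac{\mu_j}{\lambda-\mu_j}=1$$

is an eigenvalue of $K_v$, with eigenfunction $(\lambda-\Lambda)^{-1}z_v$. For $\lambda\in(\mu_i,(1+2\tau_1)\mu_i]$ and $j\ne i$, we have $|\lambda-\mu_j|\ge|\mu_i-\mu_j|/2$. So the terms with $j\ne i$ total at most $2\varpi$ in absolute value, while the $i$th term falls from infinity to $1/2$.

This interval therefore contains a solution $\lambda_i$, and $\lambda_i-\mu_i=\{1+o(1)\}\tau_1\mu_i$. These $m+1$ solutions are distinct, so they account for all the affected eigenvalues. They do not depend on $v$ or $u$. Because $\tau m\to0$, the ordering, sizes and gaps required in (C2) are preserved.

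Scale the $i$th eigenfunction so that its $f_i$ coordinate is one. Its norm is then at least one, and its $f_j$ coordinate is at most $4\tau_1(\mu_i\mu_j)^{1/2}/|\mu_i-\mu_j|$ in absolute value. Minkowski's inequality gives

$$(E|\xi_i|^q)^{1/q}\lesssim\mu_i^{1/2}(1+4\varpi),$$

which is (C1). Condition (C5) holds because $K_v\preceq\{1+\tau_1(m+1)\}\Lambda\preceq2\Lambda$.

Now take the slope to be a multiple of the leading eigenfunction:

$$\alpha_v=c\Big(f_1+\sum_{j\in\mathcal M}v_j\pi_jf_j\Big),\qquad\pi_j=\frac{(\lambda_1-1)\mu_j^{1/2}}{\lambda_1-\mu_j}\asymp\tau m^{-a/2}.$$

This satisfies (C2) for every $b$. Choose $u_j\propto\pi_j\mu_j^{1/2}$. According to the two cases in the definition of $X$, write the resulting law as

$$P_v=(1-\epsilon_1)P_v^{\rm com}+\epsilon_1P_v^{\rm rare}.$$

Use the subscripts $\pm$ for $v=\pm(1,\dots,1)$. Under $P_\pm^{\rm com}$,

$$\langle\alpha_\pm,X\rangle=c\langle f_1,X\rangle\pm\delta S^*,\qquad\delta\asymp c\tau m^{1/2-a}.$$

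Also $\|\alpha_+-\alpha_-\|^2\asymp c^2\tau^2m^{1-a}$.

*(iv) The saturated term.* Take $m=\lceil m_4\rceil$, and choose $\beta_1$ as in (ii), with the present $\delta$. By (A1),

$$\mathrm{TV}(P_+,P_-)\le\epsilon_1+O(\delta m^{-\kappa/2})\le\epsilon.$$

Under (H) and (TV), (L1) gives $m_4^{-(q-1)a}$ for $\alpha$, and $\delta^2\asymp m_4^{-qa}=\epsilon^{2qa/(qa+\kappa)}$ for $\beta$. Together with (i) and (ii), this completes Theorem 2 and gives the second terms of $\mathcal A_H$ and $\mathcal A_{TV}$.

*(v) The mixed terms.* It remains to prove the bound $\tau^2m_3^{1-a}=m_3^{a+\iota}/n$. If $m_3<1$, this is smaller than the classical term. If $m_3>m_4$, it is covered by (iv). Otherwise take $m=\lceil m_3\rceil$, $S^*=S$ and $\beta=0$.

Under (H), use the contaminated laws

$$P_\pm'=(P_\pm+\epsilon_1P_\mp^{\rm rare})/(1+\epsilon_1).$$

Their rare parts coincide. By convexity, their KL divergence is at most that between $P_+^{\rm com}$ and $P_-^{\rm com}$, which is $2\delta^2$. Since $n\delta^2\lesssim c^2n\tau^2m^{1-2a}\le c^2$, (L2) with $N=1$ gives $\tau^2m^{1-a}$.

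Under (TV), use $P_v'=P_v^{\rm com}$ for every $v$. These laws have a common covariate distribution. Adjacent sample laws have KL divergence $O(c^2n\tau^2m^{-2a})=O(c^2)$. Thus (L2), with $N=m$ and $x\asymp\tau^2m^{-a}$, again gives $\tau^2m^{1-a}$.

Every construction for $\alpha$ has $\beta=0$ and $X$ independent of $(Z,U)$. The bounds therefore hold when $\beta$ is known. $\square$

**Proof of the bound in Remark 2.** Repeat (iii) with Gaussian $X^0$ and with $\mathcal M$ replaced by the single index $m=\lceil\epsilon^{-2/(qa)}\rceil$. Again $\tau m\to0$, so the eigenvalue conditions hold. The stronger moment condition follows from $\langle f,z_v\rangle^2\le2\langle f,\Lambda f\rangle$. The two laws are at total variation distance at most $\epsilon_1+O(c\tau m^{-a})\le\epsilon$. Hence (L1) gives $\tau^2m^{-a}\asymp\epsilon^{2-2/q}$. $\square$

**Proof of Corollary 1.** The pairs in (ii) and (iv) give the lower bound on $\omega$. Conversely, any pair in the definition of $\omega$ has intersecting (H) neighbourhoods. Along any sequence $\epsilon\to0$, apply Theorem 1 at a common contaminated law, with $n$ so large that the second term of $\mathcal A_H$ dominates. The estimator is then close to both slopes, and the triangle inequality gives the upper bound.

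For part 1, monotonicity shows that $\tau^2m_3^{1-a}\le\tau^2x^{1-a}+x^{a+\iota}/n$ for every $x>0$. Take $x=m'$. By (A1) and $s\le(q-1)a$, the right side is $O\{(m')^{-s}\}=O(\mathcal A_Y)$.

For parts 2 and 3, let $s>(q-1)a$ and choose $\epsilon$ so that $n=m_4^y$ for a fixed $y>0$. The second term of $\mathcal A_H$ and $\mathcal A_{TV}$ is then $m_4^{-(q-1)a}$, which is polynomially larger than $m_2^{-s}$. Since

$$m_3^{2a-1+\iota}=m_4^{y-qa+2a-1},$$

the third term is polynomially larger than the second exactly when $y<qa+\iota$.

At $y=qa+\iota$, the first term is polynomially smaller than the second exactly when

$$s(a+\iota)>(q-1)a(a+1).$$

This is the hypothesis of part 2 when $\iota=1$, and of part 3 when $\iota=0$. Taking $y$ slightly below $qa+1$ proves part 2, and taking $y$ slightly below $qa$ proves part 3. $\square$
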